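# A Short Proof of Logarithmic Regret for a Markov Policy Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Denisov and Walton proved that SAMBA, a policy gradient algorithm for Bernoulli bandits, converges to the optimal arm with logarithmic regret. We give a short proof of their theorem, for the same learning rates and with the same constants. The proof consists of two one-step drift inequalities, each valid in every state and summed over time. It uses no stopping times, embedded chains or martingale convergence theorems. It also gives an explicit bound on the additive constant in the regret, quadratic in the number of arms.

## 1. Introduction.

A multi-arm bandit algorithm repeatedly picks one of finitely many arms and sees only the reward of the arm picked. Its regret is the expected reward that it loses by not always picking the best arm. A policy gradient algorithm keeps a probability distribution on the arms and adjusts it after each observation. The main difficulty in analysing such an algorithm is that bad luck can make the best arm very unlikely to be played, after which recovery is slow.

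Denisov and Walton [2] overcame this difficulty for their Stochastic Approximation Markov Bandit Algorithm (SAMBA). Their proof follows the excursions of the optimal arm's probability below one half. It bounds the expected length of an excursion, using optional stopping and a geometric number of attempts at a long run of successes. It then deletes the excursions and analyses the process that remains. Finally, it shows that the number of excursions has a geometric tail and reassembles the pieces.

We show that none of this path decomposition is needed. The probability of playing a suboptimal arm has non-positive drift in *every* state, including the states where the algorithm favours the wrong arm. From this fact we build two Lyapunov functions that work on the whole interior of the simplex. One gives convergence and the other gives the regret bound.

### 1.1. Further Literature.

We know of no proof of the theorem other than that of [2]. Walton [10] gives a short argument for the associated differential equation, but not for the stochastic algorithm. Liu, Wang and Fang [8] extend the theorem to corrupted rewards, taking the original result as an input.

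Two of our calculations already appear in [2], and we rederive them. They are the drift of the reciprocal of the optimal arm's probability when that probability is small, and the drift of the suboptimal probabilities when it exceeds one half.

The closest arguments in structure concern a different algorithm, softmax policy gradient. Baudry et al. [1] split its regret into a logarithmic term and the sum of the squared probabilities of suboptimal play. For two arms, the odds against the optimal arm control the latter sum; see also Lattimore [6]. Lattimore [7] gives a Lyapunov analysis for many arms, and Jia and Ouyang [4] bound the sum of squares for many arms with a global Lyapunov function. Our Proposition 1 has the same aim as these bounds on the sum of squares, with a function adapted to SAMBA.

The remaining ideas are standard. Summing a drift inequality is the basis of the comparison theorem in Meyn and Tweedie [9]. Lamberton, Pagès and Tarrès [5] exploit a drift of constant sign for the classical two-armed bandit algorithm. Logarithmic potentials cut off at scale $1/T$ are familiar from log-barrier mirror descent [3]. No result from these works is assumed below.

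### 1.2. Organization.

Section 2 motivates the proof and states the theorem. Section 3 fixes the model and notation. Section 4 contains the proof, and Section 5 concludes. The appendix records a refinement that is not needed for the theorem.

## 2. Preliminaries.

There are $N\ge2$ arms with mean rewards $r_a\in[0,1]$. The optimal arm $a^\star$ is unique and has mean $r^\star$. The gap is $\Delta=r^\star-\max_{a\ne a^\star}r_a>0$. Arm $a$ is played with probability $p_a$, and we write
$$x=p_{a^\star},\qquad q=1-x .$$

### 2.1. Heuristic Motivation.

This subsection explains our choice of Lyapunov functions and is not used in the proof.

For a suitable learning rate, $1/x$ has negative drift when $x$ is small. Elsewhere its drift can be positive, but it is bounded above, and near $x=1$ it is at most of order $q^2$. The drift of $q$ is always negative, of order $-x^2$ near $x=0$ and $-q^2$ near $x=1$. So each function works where the other is inadequate, and for large $K$ the drift of $1/x+Kq$ should be at most a negative multiple of $q^2$ everywhere.

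For the regret we must sum $q$ rather than $q^2$. Since $q$ has drift of order $-q^2$ near $x=1$, its logarithm has drift of order $-q$ there. Values of $q$ below $1/T$ contribute little over $T$ rounds, which suggests the function $\log(1+(T-1)q)$. This is concave and increasing in $q$, so its drift stays non-positive even when the algorithm favours the wrong arm.

### 2.2. Algorithm and Main Result.

SAMBA has a learning rate $\alpha\in(0,1)$ and starts from a probability vector $\mathbf p(0)$ with positive entries, normally the uniform one. In each round it selects a *leading arm* $\ell$ that maximizes $p_a$, breaking ties uniformly at random. It plays an arm drawn from $\mathbf p$ and updates
$$
p_a\leftarrow p_a+\alpha p_a^2\Big(\frac{I_aR_a}{p_a}-\frac{I_\ell R_\ell}{p_\ell}\Big),\qquad a\ne\ell. \tag{1}
$$
The leading arm receives the remaining probability. Here $I_a$ indicates that arm $a$ is played, and $R_a$ is its reward.

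The following is Theorem 1 of [2]. We write $\mathcal Rg(T)$ for the regret over $T$ rounds.

**Theorem 1.** *Suppose that*
$$
\alpha<\frac{\Delta}{r^\star-\Delta}. \tag{2}
$$
*Then $(\mathbf p(t):t\in\mathbb Z_+)$ is a Markov chain, $p_{a^\star}(t)\to1$ with probability $1$, and*
$$
Q:=\sum_{t=0}^\infty\mathbb P\Big(p_{a^\star}(t)\le\frac12\Big)<\infty .
$$
*Moreover,*
$$
\mathcal Rg(T)\le\frac{N}{\alpha\Delta}\log T+Q . \tag{3}
$$
*The bound (3) holds for all $T\ge1$ if $p_{a^\star}(0)\le 1/2$, in particular for the uniform start. It holds for all $T\ge2$ from any start.*

**Discussion on Conditions.** When $r^\star=\Delta$, the right side of (2) is read as $+\infty$. Condition (2) says exactly that
$$
\delta:=\frac{r^\star}{1+\alpha}-(r^\star-\Delta)>0 . \tag{4}
$$
Note also that $\delta<1$.

The one case left out of (3) is $T=1$ with $p_{a^\star}(0)>1/2$, where the inequality can fail. For instance, if all suboptimal arms have mean zero, then $Q=0<\mathcal Rg(1)$.

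For the uniform start, our proof also gives
$$
Q\le\frac{24N^2}{\alpha(1-\alpha)^2\delta^2\Delta}. \tag{5}
$$
The argument in [2] waits for a run of at least $(N-2)/\alpha$ consecutive successes of the optimal arm, so the constant it yields grows at least exponentially in $N$.

## 3. Model and Notation.

### 3.1. Rewards and Regret.

The rewards $R_a(t)$ are independent Bernoulli variables with means $r_a$, and they are independent of the algorithm's randomization. Given the past, the expected reward in round $t$ is $\sum_a r_ap_a(t)$. Hence
$$
\mathcal Rg(T)=\sum_{t=0}^{T-1}\mathbb E\Big[\sum_{a\ne a^\star}(r^\star-r_a)p_a(t)\Big]\le\sum_{t=0}^{T-1}\mathbb E[q(t)] . \tag{6}
$$

### 3.2. SAMBA Process.

Given $\mathbf p$ and $\ell$, the update (1) either changes nothing or makes one of the following moves.

- **(i)** For each $a\ne\ell$: with probability $p_ar_a$, mass $\alpha p_a$ passes from $\ell$ to $a$.
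- **(ii)** With probability $p_\ell r_\ell$, every arm $a\ne\ell$ passes mass $\alpha p_a^2/p_\ell$ to $\ell$.

The law of the next state depends only on $\mathbf p$, so the process is a Markov chain. Since $p_a\le p_\ell$, each arm keeps at least a fraction $1-\alpha$ of its mass, so all probabilities stay positive. Since $p_\ell\ge1/N$, we also have, for every arm $a$,
$$
p_\ell-\alpha p_a\ge\frac1M,\qquad\text{where } M:=\frac{N}{1-\alpha}. \tag{7}
$$

### 3.3. Additional Notation.

Let $S=\sum_{a\ne a^\star}p_a^2$. By the Cauchy–Schwarz inequality, $S\ge q^2/(N-1)$.

The *drift* of a function $f$ of the state is
$$
Df(t)=\mathbb E\big[f(\mathbf p(t+1))-f(\mathbf p(t))\,\big|\,\mathbf p(t),\ell(t)\big].
$$
We omit $t$ in one-step calculations. Each $\mathbf p(t)$ takes finitely many values, so these expectations are finite. If $f\ge0$, then telescoping gives
$$
\sum_{t=0}^{T-1}\mathbb E[-Df(t)]=f(\mathbf p(0))-\mathbb E[f(\mathbf p(T))]\le f(\mathbf p(0)). \tag{8}
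$$

## 4. Proof of Theorem 1.

Section 4.1 bounds the drift of $q$. Section 4.2 gives the drift inequality for convergence. Section 4.3 gives the drift inequality for regret, and then sums both.

### 4.1. Drift of the Suboptimal Arms.

The following lemma shows that $Dq\le0$, whichever arm leads.

**Lemma 1.** *If $\ell\ne a^\star$, then $Dq\le-\alpha\Delta x^2$. If $\ell=a^\star$, then $Dq\le-\alpha\Delta S$.*

*Proof.* By (1), $Dp_a=\alpha p_a^2(r_a-r_\ell)$ for $a\ne\ell$. If $\ell\ne a^\star$, take $a=a^\star$ and use $Dq=-Dx$. If $\ell=a^\star$, sum over $a\ne a^\star$. $\square$

### 4.2. Transience.

We now add a multiple of $q$ to $1/x$.

**Proposition 1.** *Suppose that (2) holds. Then, in every state,*
$$
V:=\frac1x+\frac{2M^2}{\delta\Delta}\,q\qquad\text{satisfies}\qquad DV\le-\frac{\alpha\delta}{2}\,q^2 .
$$

*Proof.* Suppose first that $\ell\ne a^\star$. Only two moves change $1/x$. With probability $xr^\star$ it falls by $\alpha/((1+\alpha)x)$, and with probability $p_\ell r_\ell$ it rises by $\alpha/(p_\ell-\alpha x)$. Using $r_\ell\le r^\star-\Delta$, (4) and (7), we obtain
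$$
D(1/x)=-\frac{\alpha r^\star}{1+\alpha}+\alpha r_\ell\Big(1+\frac{\alpha x}{p_\ell-\alpha x}\Big)\le\alpha(-\delta+Mx).
$$
Since $u-2u^2/\delta\le\delta/8$ for all real $u$, Lemma 1 gives
$$
DV\le\alpha\Big(-\delta+Mx-\frac{2(Mx)^2}{\delta}\Big)\le-\frac{7\alpha\delta}{8}.
$$

Suppose next that $\ell=a^\star$. Move (ii) lowers $1/x$, so we need only count the moves (i). By (7),
$$
D(1/x)\le\sum_{a\ne a^\star}p_ar_a\,\frac{\alpha p_a}{x(x-\alpha p_a)}\le\alpha M^2S .
$$
Since $\delta<1$ and $M^2\ge N-1$, Lemma 1 gives
$$
DV\le\alpha M^2S\Big(1-\frac2\delta\Big)\le-\alpha M^2S\le-\alpha q^2 .
$$
In both cases the bound is at most $-\alpha\delta q^2/2$. $\square$

### 4.3. Convergence and Regret Bound.

The second inequality bounds the contribution of a single round to (6).

**Proposition 2.** *Fix $T\ge1$ and let $W:=\log(1+(T-1)q)$, so that $0\le W\le\log T$. Then, in every state,*
$$
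q\le\mathbb I\Big[q\ge\frac12\Big]+\frac1{T+1}-\frac{N-1}{\alpha\Delta}\,DW .
$$

*Proof.* A concave function lies below its tangents. Together with Lemma 1, this gives
$$
DW\le\frac{T-1}{1+(T-1)q}\,Dq\le0,
$$
which proves the claim when $q\ge1/2$. When $q<1/2$, the optimal arm leads, so $Dq\le-\alpha\Delta q^2/(N-1)$. Therefore
$$
-\frac{N-1}{\alpha\Delta}\,DW\ge\frac{(T-1)q^2}{1+(T-1)q}=q-\frac1{q^{-1}+T-1}\ge q-\frac1{T+1}.\qquad\square
$$

*Proof of Theorem 1.* The Markov property was noted in Section 3.2. By Proposition 1 and (8),
$$
\mathbb E\Big[\sum_{t=0}^\infty q(t)^2\Big]\le\frac{2V(\mathbf p(0))}{\alpha\delta}<\infty .
$$
So the series is finite with probability $1$, and hence $q(t)\to0$ with probability $1$. Since $\mathbb I[q\ge1/2]\le4q^2$, we also have
$$Q\le\frac{8V(\mathbf p(0))}{\alpha\delta}<\infty.$$
For the uniform start, $V(\mathbf p(0))\le3M^2/(\delta\Delta)$, which gives (5).

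By (6), Proposition 2 and (8),
$$
\mathcal Rg(T)\le Q+\frac{T}{T+1}+\frac{N-1}{\alpha\Delta}\log T .
$$
For $T\ge2$ we have $T/(T+1)\le\log T$, because $2/3<\log2$ and $1<\log3$. As $\alpha\Delta\le1$, this proves (3). For $T=1$ and $p_{a^\star}(0)\le1/2$, we have $\mathcal Rg(1)\le1\le Q$. $\square$

## 5. Conclusion.

The convergence and regret theorem for SAMBA follows from two drift inequalities, both resting on the fact that $q$ has non-positive drift in every state. This fact repairs the Lyapunov function $1/x$ with no loss in the range of learning rates. It also lets a logarithmic potential run through the rounds in which a suboptimal arm leads. We have treated a constant $\alpha$ only. It would be natural to try the same approach on the state-dependent choices of $\alpha$ in [2].

## A. Appendix.

Applying the logarithmic potential to each arm separately removes the factor $1/\Delta$ from the leading term of the regret.

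**Proposition 3.** *Under (2), for any start and all $T\ge1$,*
$$
\mathcal Rg(T)\le\frac{N-1}{\alpha}\log T+N-1+Q .
$$

*Proof.* Let
$$
g=\sum_a(r^\star-r_a)p_a,\qquad U=\sum_{a\ne a^\star}\log(1+(T-1)p_a),\qquad w_a=\frac{T-1}{1+(T-1)p_a}.
$$
Then $0\le U\le(N-1)\log T$ and $p_a-1/T\le w_ap_a^2\le p_a$. By concavity, $DU\le\sum_{a\ne a^\star}w_aDp_a$.

If $\ell=a^\star$, this gives
$$
DU\le-\alpha\sum_{a\ne a^\star}(r^\star-r_a)w_ap_a^2\le-\alpha g+\frac{\alpha(N-1)}{T}.
$$

If $\ell\ne a^\star$, then $q\ge1/2$. For $a\ne\ell$ we have $0\le w_a-w_\ell\le w_a$ and $Dp_a\le\alpha p_a^2r_a$. Since $Dq\le0$,
$$
DU\le w_\ell Dq+\sum_{a\ne a^\star,\ell}(w_a-w_\ell)Dp_a\le\alpha\sum_ap_ar_a=\alpha(r^\star-g)\le\alpha(1-g).
$$

In both cases $g\le\mathbb I[q\ge1/2]+(N-1)/T-DU/\alpha$. Take expectations, sum over $t<T$, and apply (8) and the equality in (6). $\square$
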